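# ONE BACKWARD PASS OR LINEARLY MANY: A SHARP THRESHOLD FOR SCALE-BLIND GRADIENT ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much task imbalance can be removed with one backward pass through a shared encoder. Let the encoder Jacobian have condition number at most $K>1$, and let the matrix of the $T$ task gradients at the representation have condition number at most $\kappa$. We study methods that ignore the scales of orthogonal task gradients and access the encoder only through backward passes at the current point. If $\kappa<\kappa_*=\big(\frac{K+1}{K-1}\big)^2$, one pass of the $Z$-aligned method retains a constant fraction of the guaranteed progress of a gradient step on the total loss. If $\kappa\ge\kappa_*$, every such method needs $\Omega(T)$ passes to do so in the worst case, even if it is adaptive and randomized. The same threshold governs the convergence of $Z$-aligned descent on smooth, lower bounded losses. Below it, small steps drive the total gradient to zero. Above it, there is a problem with a linear encoder and three strongly convex quadratic tasks on which almost every initialization fails for all sufficiently small steps.

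## 1 INTRODUCTION

Gradient-based multi-task learning (MTL) combines the gradients of $T$ tasks so that no task dominates the update. Computing these gradients takes $T$ backward passes through the shared encoder. A common shortcut is to balance the gradients at the encoder's output and to backpropagate only their combination.

Independent component alignment (Senushkin et al., 2023; henceforth ICA) makes this shortcut quantitative. It measures imbalance by the *dominance rate*, the condition number of the gradient matrix. Its $Z$-aligned method orthogonalizes that matrix at the representation and uses one pass. The method is motivated by the observation that the encoder Jacobian is close to a multiple of an isometry. Theorem 2 of ICA asserts convergence whenever the dominance rate and the condition number of the Jacobian are both bounded.

We show that the two bounds must satisfy a specific inequality, $(K-1)(\sqrt\kappa-1)<2$, or equivalently $\kappa<\kappa_*$. The critical rate $\kappa_*$ is 441 for $K=1.1$, 9 for $K=2$, and 4 for $K=3$. The guarantee of ICA is therefore false as stated. Its method is nevertheless optimal in a strong sense: among methods that ignore the scales of orthogonal gradients, which we call *scale-blind*, no method with $o(T)$ backward passes per step has a larger critical rate.

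Our contributions are the following. *(i)* We prove that the number of passes a scale-blind method needs for a constant fraction of gradient progress jumps from $1$ to $\Theta(T)$ at $\kappa_*$. For $\kappa_*<\kappa<\kappa_*^2$, the best fraction with $2\le m\le T$ passes is $\Theta(m/T)$. *(ii)* We prove convergence of $Z$-aligned descent below $\kappa_*$, and construct attracting cycles on quadratic tasks above it. *(iii)* On smooth non-convex problems, we show that one-pass rules can send all losses to infinity. For MGDA-UB (Sener & Koltun, 2018) with an even number of tasks, the threshold for this is exactly $\sqrt{\kappa_*}$.

## 2 RELATED WORK

Representation-level balancing is used by Sener & Koltun (2018), Liu et al. (2021), and Javaloy & Valera (2022). Jiang et al. (2026) survey this and other ways to reduce the cost of MTL. Navon et al. (2022) report that the shortcut badly degrades their method in practice. For parameter-level gradients, Quinton & Rey (2024) show that alignment can increase an individual loss, and Hu et al. (2026) give a general sufficient angle condition for convergence. Our Theorem 1 is an argument of this classical kind. Non-convergence is known under gradient noise (Zhou et al., 2022) and in games (Letcher, 2021), whereas our examples use exact gradients of shared parameters. We know of no earlier sharp threshold or pass lower bound in terms of the encoder's conditioning.

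The closest lower bounds come from transpose-free linear algebra (Dereziński et al., 2026; Halikias et al., 2026; Chen et al., 2026). There, solving a linear system takes linearly many one-sided products even at condition number one. Our problem asks only for a descent direction and is trivial at condition number one. The question is where the hardness begins.

We borrow several tools. Operator angles go back to Kantorovich (1948) and Gustafson (1968). Our coordinatewise information bound follows the adaptive sensing argument of Arias-Castro et al. (2013), and we turn information into correlation as Russo & Zou (2016) do. Our cycles resemble those of self-propelled particles in a harmonic well (Erdmann et al., 2000). The divergent example uses the loop-averaging idea of convex integration (Gromov, 1986).

## 3 PROBLEM FORMULATION AND NOTATION

The losses $\mathcal L^1,\dots,\mathcal L^T$ depend on shared parameters $\theta\in\mathbb R^p$ through a representation $Z\in\mathbb R^n$. The matrix $G\in\mathbb R^{n\times T}$ has columns $\nabla_Z\mathcal L^i$, and $J\in\mathbb R^{p\times n}$ is the transposed Jacobian of the encoder. A backward pass computes $q\mapsto Jq$. The total loss $\mathcal L=\sum_i w_i\mathcal L^i$ has gradient $\nabla\mathcal L=JGw$. We take $w=\mathbf 1$ unless stated otherwise.

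Write $\mathcal D(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, with $\mathcal D(A)=\infty$ if the columns of $A$ are dependent. Given a thin SVD $G=U\Sigma V^\top$, put $\hat G=UV^\top$. The $Z$-aligned gradient is $d=\sigma_{\min}(G)J\hat Gw$, and descent is $\theta_{t+1}=\theta_t-\alpha d_t$.

Fix $K,\kappa>1$. For $R\ge1$, define the increasing function $\vartheta(R)\in[0,\pi/2)$ by

$$\cos\vartheta(R)=\frac{2\sqrt R}{R+1},\qquad \sin\vartheta(R)=\frac{R-1}{R+1}.$$

This is the largest angle through which a positive definite matrix of condition number $R$ can turn a vector.

## 4 THE CRITICAL DOMINANCE RATE

Alignment turns $Gw$ through at most $\vartheta(\kappa)$. The encoder, acting through $J^\top J$, turns the result through at most $\vartheta(K^2)$. The threshold is reached when the two make a right angle.

**Definition 1** (Critical rate). *The critical dominance rate is $\kappa_*=\big(\frac{K+1}{K-1}\big)^2$.*

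Since $\sin\vartheta(\kappa_*)=2K/(K^2+1)$, we have

$$\vartheta(\kappa_*)+\vartheta(K^2)=\pi/2. \tag{1}$$

For $R<\kappa_*$ we write $\gamma(R)=\sin\big(\vartheta(\kappa_*)-\vartheta(R)\big)/K$. All proofs are in App. A.

### 4.1 ALIGNMENT BELOW THE THRESHOLD

The dominance rate is infinite at a stationary point of $\mathcal L$ when $J$ has full column rank. We therefore state convergence for a variant that needs no assumption on $G$.

**Definition 2** (Clipped alignment). *The $\kappa$-clipped gradient is*
$$d=JU\operatorname{diag}\big(\max\{\sigma_{\min},\sigma_r/\kappa\}\big)V^\top w,$$
*where $\sigma_r$ are the singular values of $G$. It equals the $Z$-aligned gradient whenever $\mathcal D(G)\le\kappa$.*

**Theorem 1.** *Let $\kappa<\kappa_*$ and let $w$ be arbitrary. Assume that $\mathcal L$ is lower bounded with $\Lambda$-Lipschitz gradient, and that $\mathcal D(J)\le K$ at every iterate. Then $\kappa$-clipped descent with $0<\alpha\le\gamma(\kappa)/(K\Lambda)$ satisfies*
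$$\sum_{t\ge0}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2K\kappa}{\alpha\gamma(\kappa)}\big(\mathcal L(\theta_0)-\inf\mathcal L\big).$$
*The same holds for $Z$-aligned descent if $\mathcal D(G)\le\kappa$ at every iterate.*

### 4.2 THE NUMBER OF BACKWARD PASSES

Extra passes reveal information about $J$, so one might hope that a small random sketch of the encoder would raise the threshold. Our main result rules this out.

An *instance* is a pair $(G,J)$ with $\mathcal D(G)\le\kappa$ and $I\preceq J^\top J\preceq K^2I$. An *$m$-pass method* is given $G$, $K$ and $\kappa$. It chooses $q_1,\dots,q_m$ adaptively, receives $Jq_1,\dots,Jq_m$, and outputs any vector $d\in\mathbb R^p$. It may use randomness and unlimited computation.

**Definition 3** (Scale-blindness and efficiency). *A method is **scale-blind** if, on instances where $G$ has orthogonal columns, normalizing those columns does not change the law of the direction of $d$. Its **efficiency** is*
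$$\inf_{(G,J)}\ \mathbb E\Big[\max\{0,\cos\angle(\nabla\mathcal L,d)\}^2\Big],$$
*where $d=0$ contributes zero. We write $\mathcal E_m(T)$ for the supremum of the efficiency over scale-blind $m$-pass methods for $T$ tasks.*

Scale-blindness is a weak form of removing dominance, since it restricts the method only on orthogonal gradients. Every method that uses $G$ only through $\hat G$, up to a positive step length, has this property. The squared cosine is the fraction of the usual decrease $\|\nabla\mathcal L\|^2/(2\Lambda)$ that smoothness guarantees along $-d$ with the best step size.

**Theorem 2.** *Let $1\le m\le T$. The implied constants below depend only on $K$ and $\kappa$.*

1. *If $\kappa<\kappa_*$, the $Z$-aligned method gives $\mathcal E_1(T)\ge\gamma(\kappa)^2$.*
2. *If $\kappa>\kappa_*$, then $\mathcal E_m(T)=O(m/T)$. If $\kappa=\kappa_*$, then $\mathcal E_m(T)\to0$ as $m/T\to0$.*
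3. *If $\kappa<\kappa_*^2$ and $m\ge2$, then $\mathcal E_m(T)=\Omega(m/T)$. For every $\kappa$, $\mathcal E_T(T)=\Omega(1)$.*

Thus efficiency bounded away from zero costs one pass when $\kappa<\kappa_*$ and $\Theta(T)$ passes otherwise. In the hard instances $G$ is diagonal and $J^\top J$ is a rank-one perturbation of the identity.

### 4.3 TRAINING ABOVE THE THRESHOLD

A bad step does not by itself prevent convergence, because some other function of the losses might still decrease. The next theorem shows that convergence fails above the same threshold, already for least squares.

**Theorem 3.** *Let $\kappa>\kappa_*$. There are a linear encoder on $\mathbb R^4$ with $\mathcal D(J)=K$, three strongly convex quadratic losses, and a union $\mathcal C$ of two closed curves on which $\mathcal D(G)<\kappa$, with the following property. Let $\mathcal N$ be any neighbourhood of $\mathcal C$. For almost every $\theta_0$ there is $\alpha_0>0$ such that $Z$-aligned descent with any constant step $0<\alpha\le\alpha_0$ eventually stays in $\mathcal N$. If $\theta_0$ is close enough to $\mathcal C$, all iterates lie in $\mathcal N$.*

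Near $\mathcal C$, the value $\sigma_{\min}(JG)$ is bounded away from zero, so the iterates do not even approach Pareto stationarity. Runs started near $\mathcal C$ satisfy the hypotheses of ICA's Theorem 2 at every iterate. The gap in its proof is Eq. (23), which replaces $J^\top J$ by its least eigenvalue in an inner product of two different vectors.

Without convexity the failure is stronger and affects other methods too. A *one-pass rule* is an update $d=JG\lambda(G^\top G)$, where the weight map $\lambda$ is nonzero and locally Lipschitz on positive definite matrices and commutes with permutations of the tasks. The $Z$-aligned method is such a rule. So is MGDA-UB, whose weights minimize the strongly convex function $\|G\lambda\|^2$ over the simplex.

**Theorem 4.** *Suppose a one-pass rule satisfies $\angle(G\mathbf 1,G\lambda)>\vartheta(\kappa_*)$ at some $G$ with $\mathcal D(G)\le\kappa$. Then there are a linear encoder with $\mathcal D(J)=K$, lower bounded losses with Lipschitz gradients, and an initial point with the following property. For all positive step sizes with $\sum_t\alpha_t=\infty$, every iterate has dominance rate at most $\kappa$, and $\mathcal L^i(\theta_t)\to+\infty$ for every $i$.*

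**Corollary 1.** *The conclusion of Theorem 4 holds for:*

1. *the $Z$-aligned method, if $\kappa>\kappa_*$ and $T\ge2$;*
2. *every scale-blind one-pass rule, if $\kappa>\kappa_*$ and $T\ge T_0(K,\kappa)$;*
3. *MGDA-UB, if $\kappa>\sqrt{\kappa_*}$ and $T$ is even.*

*Conversely, let $\kappa<\sqrt{\kappa_*}$, let $\mathcal L$ and $J$ be as in Theorem 1, and assume $\mathcal D(G)\le\kappa$ at every iterate. Then MGDA-UB with a sufficiently small constant step gives $\nabla\mathcal L(\theta_t)\to0$.*

## 5 A SYNTHETIC MULTI-TASK PROBLEM

The problems in Theorem 3 are explicit. Identify $\mathbb R^4$ with $\mathbb C^2$ under the real inner product, and let $\zeta=e^{2\pi i/3}$. For real positive definite $2\times2$ matrices $H$ and $M$, set

$$Z=M^{1/2}\theta,\qquad \mathcal L^j=\tfrac12\langle Z,HZ\rangle+\sqrt2\operatorname{Re}(\bar\zeta^{\,j}Z_1),\qquad j=1,2,3. \tag{2}$$

An instance that can be checked by hand is

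$$H=\begin{pmatrix}10&3\\3&1\end{pmatrix},\qquad M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

Here $K=\sqrt3$ and $\kappa_*\approx13.93$. By Eqs. (7) and (10) below, the attracting cycles have $\mathcal D(G)+1/\mathcal D(G)=1353/80$, so their dominance rate is about $16.85$.

## 6 DISCUSSIONS AND CONCLUSIONS

One backward pass safely removes dominance below $\kappa_*$, and no scale-blind method with $o(T)$ passes keeps constant efficiency beyond it. The threshold of $Z$-alignment is the square of that of MGDA-UB, which gives a worst-case reason to prefer it. Larger imbalance can be handled by clipping, which removes only part of the dominance.

Theorem 2 concerns a single step. It does not cover forward-mode products, additional loss evaluations, or information about $J$ retained from earlier steps. We leave open the exact order of $\mathcal E_m(T)$ for $\kappa=\kappa_*$ and for $\kappa\ge\kappa_*^2$, as well as convergence exactly at the thresholds.

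## APPENDIX

## A PROOFS OF THEOREMS

**Synopsis.** Two angle lemmas give Theorem 1. For Theorem 2, we hide the set of large tasks inside the encoder and show that each pass reveals only a bounded amount of information about it. Theorem 3 reduces to an oscillator with an explicit Lyapunov function. For Theorem 4, the tasks exchange roles along an invariant ray. Auxiliary symbols are local to each proof.

### A.1 ANGLE LEMMAS AND THEOREM 1

**Lemma 1** (Kantorovich). *If $B\succ0$ has condition number at most $R$, then $\angle(x,Bx)\le\vartheta(R)$. Conversely, if $\angle(x,y)=\vartheta(R)$, there is a vector $a$ with $\|a\|^2=R-1$ such that $(I+aa^\top)x$ is a positive multiple of $y$.*

*Proof.* Scale $B$ to have spectrum in $[1,R]$. Then $(B-I)(RI-B)\succeq0$, so
$$(R+1)\langle x,Bx\rangle\ge\|Bx\|^2+R\|x\|^2\ge2\sqrt R\,\|x\|\|Bx\|.$$
For the converse, choose orthonormal coordinates in a plane so that $x\propto(\sqrt R,1)$ and $y\propto(1,\sqrt R)$. Take $a=(0,\sqrt{R-1})$. ∎

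**Lemma 2.** *If $\mathcal D(J)\le K$ and $\angle(g,f)\le\vartheta(R)$ with $R<\kappa_*$, then $\cos\angle(Jg,Jf)\ge\gamma(R)$.*

*Proof.* Scale so that $\sigma_{\min}(J)=1$, and put $M=J^\top J$. Lemma 1, the triangle inequality for angles and (1) give $\langle g,Mf\rangle\ge K\gamma(R)\|g\|\|Mf\|$. Finally, $K\|g\|\ge\|Jg\|$ and $\|Mf\|\ge\|Jf\|$. ∎

*Proof of Theorem 1.* Put $g=Gw$. The clipped gradient is $d=JBg$ for a symmetric $B$ with spectrum in $[1/\kappa,1]$. With $\gamma=\gamma(\kappa)$, the lemmas give
$$\langle\nabla\mathcal L,d\rangle\ge\gamma\|\nabla\mathcal L\|\|d\|,\qquad \frac{\|\nabla\mathcal L\|}{K\kappa}\le\|d\|\le K\|\nabla\mathcal L\|.$$
By smoothness and the bound on $\alpha$,
$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\alpha\gamma\|\nabla\mathcal L\|\|d\|-\frac{\alpha^2\Lambda}2\|d\|^2\ge\frac{\alpha\gamma}{2K\kappa}\|\nabla\mathcal L\|^2.$$
Sum over $t$. ∎

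### A.2 THEOREM 2: UPPER BOUNDS ON THE COST

Put $\hat J=J\hat G$, $\hat M=\hat J^\top\hat J$ and $c=(G^\top G)^{1/2}\mathbf 1$. Then $\hat M$ has spectrum in $[1,K^2]$, $\nabla\mathcal L=\hat Jc$, and $\angle(c,\mathbf 1)\le\vartheta(\kappa)$. The methods below use only $\hat G$, so they are scale-blind.

*Part 1.* Apply Lemma 2 to $\hat J$, $c$ and $\mathbf 1$.

*Part 3.* With $T$ passes, compute $\hat J$ and output $d=\hat J\hat M^{-1}\mathbf 1$. Then $\langle\nabla\mathcal L,d\rangle=\langle c,\mathbf 1\rangle$, $\|d\|\le\sqrt T$ and $\|\nabla\mathcal L\|\le K\|c\|$. The cosine is therefore at least $\cos\vartheta(\kappa)/K$.

With $m\ge2$ passes, choose a uniformly random set $S$ of $m-1$ tasks. Compute $\hat J\mathbf 1$ and $\hat Je_i$ for $i\in S$. Output $d=\hat Jq$, where
$$q=(K^2+1)\mathbf 1-\frac T{m-1}\sum_{i\in S}\langle\hat Je_i,\hat J\mathbf 1\rangle\,e_i.$$
This needs no further pass. We have $\mathbb E\langle\nabla\mathcal L,d\rangle=\langle c,B\mathbf 1\rangle$ with $B=\hat M\big((K^2+1)I-\hat M\big)$, the usual degree-one polynomial preconditioning of $\hat M$.

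The spectrum of $B$ lies in $[K^2,(K^2+1)^2/4]$. Its condition number is thus at most $K_2^2$, where $K_2=(K^2+1)/(2K)$. The critical rate of $K_2$ is $\kappa_*^2$. For $\kappa<\kappa_*^2$, Lemma 1 and (1) give $\langle c,B\mathbf 1\rangle=\Omega(\|c\|\sqrt T)$. Also,
$$\mathbb E\|q\|^2\le2(K^2+1)^2T+\frac{2T}{m-1}\|\hat M\mathbf 1\|^2=O(T^2/m).$$
By Cauchy–Schwarz, the expectation in Definition 3 is at least
$$\frac{(\mathbb E\langle\nabla\mathcal L,d\rangle)^2}{\|\nabla\mathcal L\|^2\,\mathbb E\|d\|^2}=\Omega(m/T).\qquad∎$$

### A.3 THEOREM 2: THE LOWER BOUND

Let $\psi=\vartheta(\kappa)$. For $\beta\in\mathbb R^2$ put
$$s=\beta_1\cos\psi+\beta_2\sin\psi,\qquad \varepsilon(\beta)=\cos\psi+s\beta_1.$$
We show that every $\beta$ with $\|\beta\|^2<K^2-1$ satisfies
$$\mathcal E_m(T)\le8\kappa\,\varepsilon(\beta)^2+C(\beta,K,\kappa)\,m/T. \tag{3}$$

This implies part 2. Indeed, $\varepsilon(\beta)$ is the first coordinate of $(I+\beta\beta^\top)(\cos\psi,\sin\psi)^\top$. Define $K_0$ by $\vartheta(K_0^2)=\pi/2-\psi$. Lemma 1 with $y=(0,1)$ gives $\beta^0$ with $\|\beta^0\|^2=K_0^2-1$ and $\varepsilon(\beta^0)=0$. If $\kappa>\kappa_*$, then $K_0<K$ by (1), and we take $\beta=\beta^0$. If $\kappa=\kappa_*$, we take $\beta=(1-\delta)\beta^0$, let $m/T\to0$, and then let $\delta\to0$.

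To prove (3), fix a scale-blind method. We may assume $m\le T/2$. By Gram–Schmidt and padding, we may also assume that it makes exactly $m$ orthonormal queries. Implied constants may now depend on $\beta$.

**Step 1: the instances.** Choose $\tau>0$ with $\|\beta\|^2+\tau^2<K^2-1$. Let $\eta_1,\dots,\eta_T$ be independent, equal to $\sqrt\kappa$ with probability $1/(\kappa+1)$ and to $-1/\sqrt\kappa$ otherwise. They have mean $0$, variance $1$ and range of length $h=\sqrt\kappa+1/\sqrt\kappa$. Let $\xi\sim N(0,I_T)$ be independent of $\eta$. Set
$$c=\frac{\cos\psi\,\mathbf 1+\sin\psi\,\eta}{\sqrt T},\qquad a=\frac{\beta_1\mathbf 1+\beta_2\eta+\tau\xi}{\sqrt T},\qquad G=\operatorname{diag}(c),\qquad J=\begin{pmatrix}I_T\\a^\top\end{pmatrix}.$$

Each $\sqrt T c_i$ equals $\sqrt\kappa$ or $1/\sqrt\kappa$. Hence $\mathcal D(G)\le\kappa$, and $\nabla\mathcal L=Jc$ has squared norm at least $1/\kappa$.

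The quantities $\|a\|^2$ and $\langle a,c\rangle$ are averages of $T$ i.i.d. variables of finite variance. Their means are $\|\beta\|^2+\tau^2$ and $s$. Since $J^\top J=I+aa^\top$, Chebyshev's inequality shows that $(G,J)$ is an instance except with probability $O(1/T)$.

Let $Q$ be an independent Haar orthogonal matrix of order $T+1$. Run the method on $(I,QJ)$, and let $d$ be $Q^\top$ times its normalized output, with zero left as zero. Whenever $(G,J)$ is an instance, so is $(G,QJ)$, and scale-blindness says that the run on it has the same law of directions. The efficiency is therefore at most
$$\mathbb E\,\frac{\langle Jc,d\rangle^2}{\|Jc\|^2}+O(1/T). \tag{4}$$

**Step 2: the component outside the responses.** Let $W=\operatorname{span}(Jq_1,\dots,Jq_m)$. Write $d=Jq+d_\perp$, with $q\in\operatorname{span}(q_1,\dots,q_m)$ and $d_\perp\perp W$. Then $\|q\|^2+\langle a,q\rangle^2=\|Jq\|^2\le1$.

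Condition on $\eta$, $\xi$, the method's coins and the responses $QJq_j$. Each query is determined by the earlier responses. By induction on the queries, $Q$ is uniform among the orthogonal matrices with the prescribed restriction to $W$. The method's output is fixed under this conditioning, so $d_\perp$ is rotation invariant in $W^\perp$. That space has dimension at least $T/2$, which gives
$$\mathbb E\,\frac{\langle Jc,d_\perp\rangle^2}{\|Jc\|^2}\le\frac2T. \tag{5}$$

**Step 3: the information in the responses.** Now fix only $Q$ and the coins. The responses are equivalent to the scalars
$$Y_j=\langle q_j,\beta_2\eta+\tau\xi\rangle,\qquad j=1,\dots,m.$$
The query $q_j$ is a function of $Y_{<j}$, and $q$ is a function of $Y$. Because the queries are orthonormal, $\langle q_j,\xi\rangle$ is standard normal given $\eta$ and $Y_{<j}$.

Let $P_\eta$ be the law of $Y$ given $\eta$. If $\eta'$ differs from $\eta$ only in coordinate $i$, the chain rule for relative entropy gives
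$$\mathrm{KL}(P_\eta\|P_{\eta'})\le\frac{\beta_2^2h^2}{2\tau^2}\,\mathbb E_{P_\eta}\sum_jq_{j,i}^2.$$
By convexity of KL in its second argument, $I(\eta_i;Y\mid\eta_{-i})$ is at most the average of the right side over $\eta$. Independence of the coordinates gives
$$I(\eta_i;Y\mid\eta_{<i})=I(\eta_i;Y,\eta_{<i})\le I(\eta_i;Y,\eta_{-i})=I(\eta_i;Y\mid\eta_{-i}).$$
Summing over $i$ and using $\|q_j\|=1$, we obtain $I(\eta;Y)\le\beta_2^2h^2m/(2\tau^2)$.

For fixed $x$ with $\|x\|\le1$, Hoeffding's lemma gives $\mathbb Ee^{t\langle x,\eta\rangle/h}\le e^{t^2/8}$. Averaging over $t\sim N(0,2)$ yields $\mathbb Ee^{\langle x,\eta\rangle^2/h^2}\le\sqrt2$. We apply the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$, with $P$ the joint law of $(\eta,Y)$ and $P'$ the product of its marginals. This gives the first of the bounds
$$\mathbb E\langle q,\eta\rangle^2\le h^2\big(I(\eta;Y)+\log\sqrt2\big)=O(m),\qquad \mathbb E\langle q,\xi\rangle^2\le\sum_j\mathbb E\langle q_j,\xi\rangle^2=m. \tag{6}$$
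The second holds because $q$ lies in the span of the queries and $\|q\|\le1$. Both are uniform in $Q$ and the coins.

**Step 4: conclusion.** We have $\langle Jc,Jq\rangle=\langle c+\langle a,c\rangle a,\,q\rangle$, and
$$c+\langle a,c\rangle a=\frac{\varepsilon(\beta)\mathbf 1+(\sin\psi+s\beta_2)\eta+s\tau\xi}{\sqrt T}+\big(\langle a,c\rangle-s\big)a.$$
Use (6) together with $|\langle\mathbf 1,q\rangle|\le\sqrt T$, $|\langle a,q\rangle|\le1$ and $\operatorname{Var}\langle a,c\rangle=O(1/T)$. This gives
$$\mathbb E\langle Jc,Jq\rangle^2\le4\varepsilon(\beta)^2+O(m/T).$$
Combining this with (4), (5) and $\|Jc\|^2\ge1/\kappa$ proves (3). ∎

### A.4 THEOREM 3

**Step 1: the aligned gradient.** Consider the problem (2). Write $g=HZ=(x,y)\in\mathbb C^2$, assume $r=|y|>0$, and put $u=y/r$. The columns of $G$ are $g+\sqrt2(\zeta^j,0)$.

Choose a unit complex number $\nu$ with $x=|x|\nu$. In $\mathbb R^3$, put $v_0=\mathbf 1/\sqrt3$ and $v_\nu=\sqrt{2/3}\,\big(\operatorname{Re}(\bar\nu\zeta^j)\big)_j$. The vectors $v_\nu,v_0,v_{i\nu}$ are orthonormal, and $G/\sqrt3$ maps them to $(\nu,0)$, $g$ and $(i\nu,0)$. With the orthonormal vectors $(\nu,0),(0,u),(i\nu,0)$ as a basis of the range,
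$$G/\sqrt3=N\oplus(1),\qquad N=\begin{pmatrix}1&|x|\\0&r\end{pmatrix}.$$
Since $N$ has a unit column, $1$ lies between its singular values. Hence $\mathcal D(G)=\mathcal D(N)$ and
$$\mathcal D(G)+\frac1{\mathcal D(G)}=\frac{1+|x|^2+r^2}{r}. \tag{7}$$

The orthogonal polar factor of a $2\times2$ matrix with positive determinant is a positive multiple of the sum of the matrix and its cofactor matrix. For $N$, the second column of this sum is $(|x|,1+r)$. Thus $\sigma_{\min}(G)\hat G\mathbf 1=\rho\,(x,y+u)$, where $\rho>0$ is locally Lipschitz on $\{y\neq0\}$. In the coordinate $g$, descent is therefore Euler's scheme for
$$\dot g=-\rho A\begin{pmatrix}x\\y+u\end{pmatrix},\qquad A=HM. \tag{8}$$

**Step 2: the flow.** Put $a=\operatorname{tr}A$, $b=-A_{22}$ and $\Delta=\det A>0$. Assume for now that $a,b>0$ and $A_{21}\ne0$. In the coordinates $y$ and $P=A_{11}y-A_{21}x$, Eq. (8) reads
$$\dot y=\rho(P-ay+bu),\qquad\dot P=-\rho\Delta(y+u).$$
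For $E=\frac12|P|^2+\Delta(\frac12r^2+r)$ and $\omega=\operatorname{Im}(\bar yP)$, differentiation gives
$$\dot E=\rho\Delta(r+1)(b-ar),\qquad\dot\omega=\rho(b-ar)\,\omega/r.$$
Let $r_*=b/a$. On the full-measure set $\Omega=\{\omega\ne0\}$, define $W=E-\Delta r_*(r_*+1)\log|\omega|$. Then
$$\dot W=-\frac{\rho a\Delta}{r}(r-r_*)^2(r+r_*+1)\le0. \tag{9}$$

Since $|\omega|\le r|P|\le E/\sqrt\Delta$, a bound on $W$ bounds $E$ from above and $|\omega|$ away from zero. The sublevel sets of $W$ are thus compact subsets of $\Omega$. By LaSalle's principle, every trajectory in $\Omega$ approaches the largest invariant subset of $\{r=r_*\}$.

On this subset, $\dot r=0$ forces $\operatorname{Re}(\bar yP)=0$. Differentiating once more forces $|P|^2=\Delta r_*(r_*+1)$. The subset is therefore the pair of periodic orbits
$$\mathcal C=\Big\{r=r_*,\ P=\pm i\sqrt{\Delta r_*(r_*+1)}\,u\Big\},\qquad\text{on which}\quad |x|^2=\frac{A_{11}^2r_*^2+\Delta r_*(r_*+1)}{A_{21}^2}. \tag{10}$$
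The function $W$ is constant on $\mathcal C$, and this constant is its minimum. Every minimizer stays in $\{r=r_*\}$ by (9), so it lies in $\mathcal C$. Subtract the constant, so that $W\ge0$ and $\mathcal C=\{W=0\}$.

**Step 3: discrete time.** Choose $\delta>0$ with $\{W\le2\delta\}\subset\mathcal N$. Given an initial point in $\Omega$, choose $C\ge\delta$ at least as large as its value of $W$. By Dini's theorem there is a time $t_1$ after which all flow trajectories from $\{W\le C\}$ satisfy $W\le\delta/2$.

The vector field is locally Lipschitz, and $\{W\le C\}$ is compact and forward invariant. So Euler's scheme converges to the flow uniformly over this set and over times in $[0,t_1+1]$. For all small $\alpha$, its error in $W$ is at most $\delta/2$.

Consequently, a block of $\lceil t_1/\alpha\rceil$ steps started in $\{W\le C\}$ never exceeds its initial level by more than $\delta/2$, and it ends in $\{W\le\delta\}$. All iterates after the first block lie in $\mathcal N$. If $W\le\delta$ initially, all iterates do.

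**Step 4: the choice of $H$ and $M$.** Define $r_0\in(0,1)$ by $1+1/r_0=\kappa_*+1/\kappa_*$. Put $x_0=\sqrt{r_0-r_0^2}$, $g_0=(x_0,r_0)$ and $f_0=(x_0,r_0+1)$. By (7), the dominance rate at $g_0$ is $\kappa_*$. Also $\cos^2\angle(g_0,f_0)=4r_0/(3r_0+1)$, so this angle is $\vartheta(\kappa_*)$.

By (1) and Lemma 1, there is $M\succ0$ of condition number $K^2$ with $\langle g_0,Mf_0\rangle=0$. Take $H=g_0g_0^\top+\epsilon I$, and write $Mg_0=(\mu_1,\mu_2)$.

At $\epsilon=0$ we have $A=g_0(Mg_0)^\top$ and $a=\langle g_0,Mg_0\rangle>0$. The orthogonality relation gives $\mu_2=-a$, and hence $x_0\mu_1=a(1+r_0)>0$. It follows that
$$b=r_0a>0,\qquad A_{21}=r_0\mu_1\ne0,\qquad A_{11}/A_{21}=x_0/r_0.$$
So the assumptions of Step 2 hold for small $\epsilon>0$. As $\epsilon\to0$, we have $r_*\to r_0$ and $\Delta\to0$, and (10) gives $|x|\to x_0$. By (7), the dominance rate on $\mathcal C$ tends to $\kappa_*$. It is below $\kappa$ for small $\epsilon$. ∎

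### A.5 THEOREM 4 AND COROLLARY 1

We use the $C^{1,1}$ form of Whitney's extension theorem (see Le Gruyer, 2009). Suppose that values $\ell(z)$ and vectors $g(z)$ on a subset of $\mathbb R^n$ satisfy, for some $C$ and all $z,z'$,
$$\|g(z)-g(z')\|\le C\|z-z'\|,\qquad|\ell(z')-\ell(z)-\langle g(z),z'-z\rangle|\le C\|z-z'\|^2.$$
Then they are the values and gradients of a function on $\mathbb R^n$ with Lipschitz gradient.

*Proof of Theorem 4.* The hypothesis depends only on $G^\top G$, so we may take $n=T+1$. Let $f$ be the unit vector along $G\lambda$. In a plane containing $f$ and $G\mathbf 1$, turn $f$ away from $G\mathbf 1$ through $\vartheta(K^2)$, and call the result $v$. By (1), $\langle G\mathbf 1,v\rangle<0$. Lemma 1 gives $M\succ0$ of condition number $K^2$ with $Mf$ a positive multiple of $v$. The encoder is $Z=M^{1/2}\theta$.

Let $\mathcal X$ be the set of $n\times T$ matrices $X$ such that $\mathcal D(X)\le\kappa$ and $X\lambda(X^\top X)$ is a positive multiple of $f$. Let $G_1,\dots,G_T$ be the cyclic shifts of the columns of $G$. By symmetry they lie in $\mathcal X$, and
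$$\sum_jG_j^\top v=\langle G\mathbf 1,v\rangle\,\mathbf 1. \tag{11}$$

We first join any $G_j$ to any $G_k$ by a Lipschitz path in $\mathcal X$. Let $\Gamma(s)$, $0\le s\le1$, be the segment between their Gram matrices. The endpoints have the same spectrum, so each $\Gamma(s)$ has condition number at most $\kappa^2$. Put $X(s)=\hat G_j\Gamma(s)^{1/2}$, and let $e(s)$ be the unit vector along $X(s)\lambda(\Gamma(s))$. This vector is Lipschitz in $s$, and $e(0)=f$.

The linear equation $Q'=Q(ee'^\top-e'e^\top)$, $Q(0)=I$, defines a Lipschitz path of rotations with $Q(s)e(s)=f$. Hence $Q(s)X(s)\in\mathcal X$. The endpoint of this path has the same Gram matrix as $G_k$, so an orthogonal map carries it to $G_k$. This map necessarily fixes $f$, and since $n>T$ we may choose it to have determinant one. The rotations fixing $f$ form a connected Lie group, which completes the path.

Now let $G(s)$ be a periodic Lipschitz path in $\mathcal X$ that visits $G_1,\dots,G_T$ in turn and rests for the same time at each. By (11), if the rests are long enough, the integral of $G(s)^\top v$ over a period is negative in every coordinate. Writing $g_i(s)$ for the columns of $G(s)$, we get
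$$\ell_i(s)=-\int_0^s\langle g_i(t),v\rangle\,dt\longrightarrow+\infty\qquad(s\to\infty).$$

At the point $-sv$, $s\ge0$, prescribe the value $\ell_i(s)$ and the gradient $g_i(s)$. Whitney's conditions hold because $g_i$ is Lipschitz. Take an extension with $\Lambda$-Lipschitz gradient, $\Lambda>0$, and add $\Lambda\delta(Z)^2$, where $\delta$ is the distance to the ray. The sum $\mathcal L^i$ has Lipschitz gradient and the same data on the ray. It is lower bounded, since
$$\mathcal L^i\ge\inf_{s\ge0}\ell_i(s)-\delta\sup_s\|g_i(s)\|+\Lambda\delta^2/2.$$

Start at $Z=0$. At $Z=-sv$, the update subtracts $\alpha_tMG(s)\lambda$, a positive multiple of $v$. The iterates therefore stay on the ray. By periodicity, $s$ grows by at least a fixed positive multiple of $\alpha_t$ at each step. Thus $s\to\infty$, and every loss diverges. ∎

*Proof of Corollary 1.* We exhibit the matrix required by Theorem 4 in each case.

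1. By Lemma 1, there is $G\succ0$ of condition number $\kappa$ with $\angle(G\mathbf 1,\mathbf 1)=\vartheta(\kappa)$. Here $\hat G=I$.
2. Take $G$ diagonal, with $\lfloor T/(\kappa+1)\rfloor$ entries equal to $\kappa$ and the rest equal to $1$. Symmetry and scale-blindness make $G\lambda$ a nonzero multiple of $\mathbf 1$. As $T\to\infty$, $\cos\angle(G\mathbf 1,\mathbf 1)\to2\sqrt\kappa/(\kappa+1)$. So the angle exceeds $\vartheta(\kappa_*)$ for large $T$, whichever sign the multiple has.
3. Take $G$ diagonal, with half its entries equal to $\kappa$ and half equal to $1$. Then $\lambda_i\propto G_{ii}^{-2}$, and the angle is $\vartheta(\kappa^2)$.

For the converse, let $\Gamma=G^\top G$, $g=G\mathbf 1/T$ and $f=G\lambda$. Since $f$ has minimum norm in the convex hull of the columns, $\|f\|\le\|g\|$ and $\langle g,f\rangle\ge\|f\|^2$. Cauchy–Schwarz gives $\|f\|^2\ge1/(\mathbf 1^\top\Gamma^{-1}\mathbf 1)$. Therefore
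$$\cos\angle(g,f)\ge\frac{\|f\|}{\|g\|}\ge\frac{T}{\sqrt{(\mathbf 1^\top\Gamma\mathbf 1)(\mathbf 1^\top\Gamma^{-1}\mathbf 1)}}\ge\cos\vartheta(\kappa^2)\ge\frac1\kappa.$$
The third inequality is Lemma 1 for $B=\Gamma$ and $x=\Gamma^{-1/2}\mathbf 1$. Since $\kappa^2<\kappa_*$, the proof of Theorem 1 applies to $\mathcal L/T$ with $\gamma(\kappa^2)$ in place of $\gamma(\kappa)$. ∎
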